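# A short proof of asymptotic normality for weak ARMA models with regime changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boubacar Maïnassara and Rabehasaina on the asymptotic normality of the least squares estimator (LSE) in ARMA models with observed regimes and uncorrelated errors. On the whole parameter space, the criterion is written exactly as a linear term plus a quadratic form whose matrix has a uniformly positive definite limit. This one formula gives the consistency, the rate and the linear expansion of the LSE. The linear term is a martingale plus a telescoping sum. The proof requires no mixing condition on the regimes, and it lowers the exponent in the stability condition from $4\nu+8$ to $8$.

## 1. Introduction

Least squares theory for ARMA models whose errors are merely uncorrelated was developed by Francq and Zakoïan (1998). Francq and Gautier (2004a,b) treated coefficients driven by an observed regime, with independent errors. Boubacar Maïnassara and Rabehasaina (2020), hereafter BMR, combined the two features. Their main result, Theorem 3.8, states that the LSE is asymptotically normal with a sandwich covariance matrix. More recent work deals with other estimators: moment estimators for hidden regimes in Boubacar Maïnassara, Bra and Rabehasaina (2026), and the exact Gaussian quasi-likelihood in Norlyk (2026). We know of no proof of BMR's theorem other than the original one.

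That proof follows the scheme of Francq and Zakoïan and passes through eleven intermediate statements. It bounds three orders of derivatives of the residuals, together with the effect of the initial values on each order. It obtains consistency by a separate subsequence argument. For the score, it sums the autocovariances by splitting a multiple series into eight parts, applies the central limit theorem of Herrndorf (1984) to a truncation, and removes the truncation by further covariance estimates.

We replace these steps by two observations.

1. The ARMA operators are affine in the parameter, so the resolvent identity gives the exact formula (10) below for the criterion. No Taylor expansion of the criterion and no preliminary consistency argument are needed.
2. If the whole regime path is placed in the filtration, the coefficients of the score come out of every conditional expectation. One covariance bound on the noise then gives both the convergence of the covariance series and a martingale approximation.

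The only limit theorems we import are the ergodic theorem and the martingale central limit theorem.

Several of the tools are borrowed. ARMA equations are written with triangular matrices in Anderson (1975). For constant coefficients, the first identity in (8) is familiar in recursive identification (Ljung, 1977; Solo, 1979), and the link between identifiability and nonsingular information is known (McLeod, 1999). The martingale decomposition is due to Gordin (1969). Our Lemma A.1 is a special case of a theorem of Dedecker and Rio (2000); see also Liverani (1996) for bounded variables. We prove it directly by a short convexity argument. The final comparison with the minimizer of a quadratic is standard (van der Vaart, 1998, proof of Theorem 5.23).

Section 2 fixes the model and compares our hypotheses with those of BMR. Section 3 contains the statements. Section 4 gives two examples concerning conditions that BMR use without listing them. All proofs are in the appendix.

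## 2. Model and assumptions

Let $(\Delta_t)_{t\in\mathbb Z}$ be an observed process with values in a set $\mathcal S$ of $K$ elements. Let $(\epsilon_t)_{t\in\mathbb Z}$ be centered and uncorrelated, with variance $\sigma^2\in(0,\infty)$. The data come from the stationary solution of

$$X_t-\sum_{i=1}^p a_i^0(\Delta_t)X_{t-i}=\epsilon_t-\sum_{j=1}^q b_j^0(\Delta_t)\epsilon_{t-j}.\tag{1}$$

The parameter $\theta=(a_i(s),b_j(s))_{i,j,s}$ ranges over a compact set $\Theta\subset\mathbb R^{(p+q)K}$, and $\theta_0$ is its true value. The residuals $\epsilon_t(\theta)$ are the stationary solution of

$$\epsilon_t(\theta)-\sum_{j=1}^q b_j(\Delta_t)\epsilon_{t-j}(\theta)=X_t-\sum_{i=1}^p a_i(\Delta_t)X_{t-i}.\tag{2}$$

The computable residuals $e_t(\theta)$ vanish for $t\le0$ and solve (2) with $X_t$ replaced throughout by $X_t\mathbf 1_{[t\ge1]}$. The LSE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of

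$$Q_n(\theta)=\frac1{2n}\sum_{t=1}^n e_t(\theta)^2.\tag{3}$$

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\|Y\|_{r,\Theta}=\|\sup_{\theta\in\Theta}|Y(\theta)|\|_r$. A prime denotes transposition. The constants $C>0$ and $\rho\in(0,1)$ may change from line to line.

Let $A(s)$ and $B(s,\theta)$ be the companion matrices with first rows $(a_1^0(s),\dots,a_p^0(s))$ and $(b_1(s),\dots,b_q(s))$. For two $\sigma$-fields, put
$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,F\in\mathcal B}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|.$$
Let $\mathcal E_t=\sigma(\epsilon_\tau,\tau\le t)$ and $\alpha_\epsilon(h)=\alpha(\mathcal E_0,\sigma(\epsilon_\tau,\tau\ge h))$ for $h\in\mathbb Z$. We use the following assumptions.

**(A1)** The processes $(\epsilon_t)$ and $(\Delta_t)$ are independent, and each is strictly stationary and ergodic.

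**(A2)** $\sum_{h\ge0}\alpha_\epsilon(h)^{\nu/(\nu+2)}<\infty$ for some $\nu>0$.

**(A3)** $\mathbb E|\epsilon_0|^{2\nu+4}<\infty$ for the same $\nu$.

**(A4)** $\theta_0$ is an interior point of $\Theta$.

**(A5)** For all $t\ge1$,
$$\|A(\Delta_t)\cdots A(\Delta_1)\|_8+\|B(\Delta_t,\theta)\cdots B(\Delta_1,\theta)\|_{8,\Theta}\le C\rho^t.$$
If $p=0$ or $q=0$, the corresponding term is omitted.

**Remark 2.1.** The hypotheses of BMR's Theorem 3.8 imply (A1)–(A5). Assumptions (A1), (A3) and (A4) are theirs. Their (A2) is ours together with the same condition on $(\Delta_t)$.

Their stability conditions (A5a) and (A5b) require exponential decay, in $L^8$ and $L^{4\nu+8}$ respectively, of products of block triangular matrices $\Psi(\Delta_i)$ and $\Phi(\Delta_i,\theta)$, uniformly in $\theta$. As in their proofs, the latest factor stands on the left. The upper left blocks of these products are the products in (A5). Hence (A5b) $\Rightarrow$ (A5a) $\Rightarrow$ (A5).

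We work on the canonical space of $(\Delta_t,\epsilon_t)_{t\in\mathbb Z}$, with shift $T$, and rely on three classical results.

- **Uniform ergodic theorem** (Ranga Rao, 1962). If $(Y_t)$ is a stationary ergodic sequence of random continuous functions on $\Theta$ with $\|Y_0\|_{1,\Theta}<\infty$, then almost surely $n^{-1}\sum_{t=1}^nY_t(\theta)\to\mathbb EY_0(\theta)$ uniformly on $\Theta$.
- **Martingale central limit theorem** (Billingsley, 1961). If $(D_t)$ is a stationary ergodic martingale difference sequence in $L^2$, then $n^{-1/2}\sum_{t=1}^nD_t\xrightarrow{\mathcal D}\mathcal N(0,\mathbb ED_0^2)$.
- **Covariance inequality** (Davydov, 1968). For real $Y,W\in L^{2+\nu}$,
$$|\mathrm{Cov}(Y,W)|\le C\|Y\|_{2+\nu}\|W\|_{2+\nu}\,\alpha(\sigma(Y),\sigma(W))^{\nu/(\nu+2)}.$$

## 3. Case of an ergodic regime process

Throughout this section we assume (A1), (A4) and (A5).

### 3.1. Weak stationarity

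We represent causal filters by lower triangular matrices $\mathsf M=(\mathsf M_{t,\tau})_{t,\tau\in\mathbb Z}$, acting on sequences by $(\mathsf Mx)_t=\sum_{k\ge0}\mathsf M_{t,t-k}x_{t-k}$. Each entry of a product of two such matrices is a finite sum. They therefore form an associative algebra, in which every matrix with unit diagonal is invertible. Define

$$(\mathsf A_\theta x)_t=x_t-\sum_{i=1}^pa_i(\Delta_t)x_{t-i},\qquad(\mathsf B_\theta x)_t=x_t-\sum_{j=1}^qb_j(\Delta_t)x_{t-j},\qquad(\mathsf Px)_t=x_t\mathbf 1_{[t\ge1]}.$$

On these matrices, the subscript $0$ stands for $\theta_0$.

For $1\le r\le\infty$, let $\mathcal C_r$ be the vector space of lower triangular matrices whose entries are $\sigma(\Delta)$-measurable, are continuous in $\theta$, and satisfy, for some $C$ and $\rho$,

$$\|\mathsf M_{t,t-k}\|_{r,\Theta}\le C\rho^k,\qquad t\in\mathbb Z,\ k\ge0.\tag{4}$$

These spaces decrease as $r$ increases, and $\mathsf A_\theta,\mathsf B_\theta,\mathsf P\in\mathcal C_\infty$.

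**Lemma 3.1.**

1. *If $\mathsf M\in\mathcal C_{r_1}$, $\mathsf N\in\mathcal C_{r_2}$ and $1/r=1/r_1+1/r_2\le1$, then $\mathsf{MN}\in\mathcal C_r$.*
2. *The inverses $\mathsf A_0^{-1}$ and $\mathsf B_\theta^{-1}$ belong to $\mathcal C_8$.*
3. *If $\mathsf M\in\mathcal C_2$, then almost surely the series $(\mathsf M\epsilon)_t$ converges uniformly on $\Theta$, and*
$$\sum_{k\ge m}\|\mathsf M_{t,t-k}\,\epsilon_{t-k}\|_{2,\Theta}\le C\rho^m,\qquad t\in\mathbb Z,\ m\ge0.\tag{5}$$

**Proposition 3.2.** *Equations (1) and (2) have unique stationary solutions. With $\mathsf G=\mathsf A_0^{-1}\mathsf B_0$ and $\mathsf F_\theta=\mathsf B_\theta^{-1}\mathsf A_\theta$,*

$$X=\mathsf G\epsilon,\qquad\epsilon(\theta)=(\mathsf F_\theta\mathsf G)\epsilon,\qquad e(\theta)=(\mathsf F_\theta\mathsf{PG})\epsilon.\tag{6}$$

### 3.2. Preliminary results

Write $u=\theta-\theta_0$. The matrices $\mathsf A_\theta$ and $\mathsf B_\theta$ are affine in $\theta$. Their partial derivatives $\partial_l\mathsf A$ and $\partial_l\mathsf B$ do not depend on $\theta$, belong to $\mathcal C_\infty$, and have zero diagonal. Put

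$$\mathsf N_l=\partial_l\mathsf A-(\partial_l\mathsf B)\mathsf F_0,\qquad\mathsf F^l_\theta=\mathsf B_\theta^{-1}\mathsf N_l,\qquad\mathsf F^{lm}_\theta=-\mathsf B_\theta^{-1}(\partial_m\mathsf B)\mathsf F^l_0.$$

Then

$$\mathsf F_\theta-\mathsf F_0=\sum_lu_l\mathsf F^l_\theta,\qquad\mathsf F^l_\theta-\mathsf F^l_0=\sum_mu_m\mathsf F^{lm}_\theta.\tag{7}$$

To check this, multiply on the left by $\mathsf B_\theta$. Both sides of the first identity become $(\mathsf A_\theta-\mathsf A_0)-(\mathsf B_\theta-\mathsf B_0)\mathsf F_0$. Both sides of the second become $-(\mathsf B_\theta-\mathsf B_0)\mathsf F_0^l$.

Each term of $\mathsf F_\theta$, $\mathsf F^l_\theta$ and $\mathsf F^{lm}_\theta$ contains at most three inverses, and $\mathsf G$ contains one. By Lemma 3.1, the products of these three matrices with $\mathsf G$ or $\mathsf{PG}$ lie in $\mathcal C_{8/4}=\mathcal C_2$. We can therefore define the stationary vectors and matrices

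$$U_t(\theta)=\big(((\mathsf F^l_\theta\mathsf G)\epsilon)_t\big)_l,\qquad V_t(\theta)=\big(((\mathsf F^{lm}_\theta\mathsf G)\epsilon)_t\big)_{l,m}.$$

Define $\tilde U_t(\theta)$ and $\tilde V_t(\theta)$ in the same way, with $\mathsf{PG}$ in place of $\mathsf G$. All four are almost surely continuous in $\theta$. Since $\mathsf F_0\mathsf G$ is the identity, (6) and (7) give

$$\epsilon_t(\theta)=\epsilon_t+u'U_t(\theta),\qquad U_t(\theta)=U_t(\theta_0)+V_t(\theta)u.\tag{8}$$

With $\tilde\epsilon_t=e_t(\theta_0)$, they also give

$$e_t(\theta)=\tilde\epsilon_t+u'\tilde U_t(\theta),\qquad\tilde U_t(\theta)=\tilde U_t(\theta_0)+\tilde V_t(\theta)u.\tag{9}$$

By (8) and continuity, $U_t(\theta_0)=\nabla\epsilon_t(\theta_0)$. Set

$$\Upsilon_t=\epsilon_t\nabla\epsilon_t(\theta_0),\qquad H(\theta)=\mathbb E\,U_t(\theta)U_t(\theta)',\qquad J=H(\theta_0)=\mathbb E\,\nabla\epsilon_t(\theta_0)\nabla\epsilon_t(\theta_0)'.$$

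**Lemma 3.3.** *We have $\ker H(\theta)=\ker J$ for every $\theta\in\Theta$. Consequently:*

1. *$\epsilon_t(\theta)=\epsilon_t$ almost surely if and only if $J(\theta-\theta_0)=0$.*
2. *If $J$ is invertible, there is $\lambda>0$ such that $w'H(\theta)w\ge2\lambda|w|^2$ for all $w$ and all $\theta\in\Theta$.*

Now square the first identity in (9) and use the second in the cross term. For every $\theta\in\Theta$ we obtain

$$\boxed{\,Q_n(\theta)-Q_n(\theta_0)=u'S_n+\tfrac12\,u'H_n(\theta)\,u,\,}\tag{10}$$

where

$$S_n=\frac1n\sum_{t=1}^n\tilde\epsilon_t\tilde U_t(\theta_0),\qquad H_n(\theta)=\frac1n\sum_{t=1}^n\Big(\tilde U_t(\theta)\tilde U_t(\theta)'+2\tilde\epsilon_t\tilde V_t(\theta)\Big).$$

**Proposition 3.4.** *Suppose that the pair $(\Delta_t,\epsilon_t)$ is ergodic, which is always the case under (A2). Then, almost surely,*

$$S_n=\frac1n\sum_{t=1}^n\Upsilon_t+O(1/n),\qquad S_n\to0,\qquad\sup_{\theta\in\Theta}|H_n(\theta)-H(\theta)|\to0.\tag{11}$$

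### 3.3. Asymptotic properties

**Theorem 3.5 (Consistency).** *Assume (A1), (A4) and (A5). If the pair $(\Delta_t,\epsilon_t)$ is ergodic and $J$ is invertible, then almost surely, for all large $n$,*

$$|\hat\theta_n-\theta_0|\le2|S_n|/\lambda.\tag{12}$$

*In particular, $\hat\theta_n\to\theta_0$ almost surely.*

**Theorem 3.6 (Asymptotic normality).** *Assume (A1)–(A5). Then the series*

$$I=\sum_{h\in\mathbb Z}\mathbb E\,\Upsilon_0\Upsilon_h'=\sum_{h\in\mathbb Z}\mathrm{Cov}(\Upsilon_0,\Upsilon_h)$$

*converges absolutely. Whenever $J^{-1}$ exists, $\hat\theta_n\to\theta_0$ almost surely and*

$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,J^{-1}IJ^{-1}).\tag{13}$$

**Remark 3.7.** By Remark 2.1, Theorem 3.6 contains Theorem 3.8 of BMR. Their conclusion is (13), which presupposes that $J^{-1}$ exists. They argue that this follows from the other hypotheses, but Section 4.1 shows that it does not. By Lemma 3.3 and (A4), invertibility of $J$ is equivalent to the identifiability property used in their consistency proof: $\epsilon_t(\theta)=\epsilon_t$ almost surely only for $\theta=\theta_0$.

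Theorem 3.5 is their consistency theorem (Theorem 3.7), with identifiability and joint ergodicity made explicit. Their proof uses both properties, and Section 4 shows that the statement is false if either is omitted.

## 4. Examples

### 4.1. A common factor: the ARMA$(1,1)$ model

Take $K=p=q=1$, $\Theta=[-\frac12,\frac12]^2$ and iid standard Gaussian errors. Every $\theta_0=(c,c)$ with $|c|<\frac12$ satisfies all the listed assumptions of BMR, and each gives the same process $X_t=\epsilon_t$. No estimator can be consistent at all these points. By Lemma 3.3, $J$ is singular at each of them.

### 4.2. Alternating regimes

Let $\kappa$ and $\zeta$ be uniform on $\{-1,1\}$, and let $(\eta_t)$ be iid standard Gaussian, all independent. Put $\Delta_t=\kappa(-1)^t$. This process is stationary and ergodic but not mixing. It is allowed in Theorem 3.6, whereas BMR's Theorem 3.8 excludes it.

Now give up (A2) and take $\epsilon_t=\eta_t+\zeta(-1)^t\eta_{t-1}$. This sequence is uncorrelated because $\mathbb E\zeta=0$. It is stationary and ergodic, being a factor of the product of an iid sequence and an ergodic one. Let $p=1$, $q=0$, $\Theta=[-\frac34,\frac34]^2$ and $\theta_0=0$. Then $X=\epsilon$, the matrix $J$ is the identity, and (A1), (A4) and BMR's (A5a) hold.

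The estimate $\hat a_1(s)$ is the projection on $[-\frac34,\frac34]$ of

$$\frac{\sum_{t=2}^n\mathbf 1_{[\Delta_t=s]}X_tX_{t-1}}{\sum_{t=2}^n\mathbf 1_{[\Delta_t=s]}X_{t-1}^2}.$$

Given $(\kappa,\zeta)$, the terms with $\Delta_t=s$ in the numerator and denominator form stationary 1-dependent sequences with means $s\kappa\zeta$ and $2$. Hence $\hat a_1(s)\to s\kappa\zeta/2\ne0$ almost surely. Ergodicity of the two processes separately is therefore not enough for consistency.

## 5. Conclusion

The asymptotic normality of the LSE reduces to the exact formula (10), the ergodic theorem and one martingale decomposition. Mixing is required only of the noise, and the stability condition used for consistency also suffices for normality. We have not revisited the estimation of $I$ (BMR, Theorem 3.10), which is a separate result under further hypotheses.

## Appendix A: Proofs

### A.1. Proofs of Lemma 3.1 and Proposition 3.2

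**Proof of Lemma 3.1.** For Point 1, write $(\mathsf{MN})_{t,t-k}=\sum_{j=0}^k\mathsf M_{t,t-j}\mathsf N_{t-j,t-k}$. By Hölder's inequality, its $\|\cdot\|_{r,\Theta}$ norm is at most $C(k+1)\rho^k$. This gives (4) after increasing $C$ and $\rho$.

For Point 2, column $\tau$ of $\mathsf B_\theta^{-1}$ is the sequence $y$ with $y_t=0$ for $t<\tau$, $y_\tau=1$, and $y_t=\sum_jb_j(\Delta_t)y_{t-j}$ for $t>\tau$. So for $t>\tau$, the number $y_t$ is the $(1,1)$ entry of $B(\Delta_t,\theta)\cdots B(\Delta_{\tau+1},\theta)$. Now (4) follows from (A5) and stationarity. The same argument applies to $\mathsf A_0^{-1}$.

For Point 3, independence gives $\|\mathsf M_{t,t-k}\epsilon_{t-k}\|_{2,\Theta}=\sigma\|\mathsf M_{t,t-k}\|_{2,\Theta}\le C\rho^k$. This proves (5), and (5) implies that $\sum_k\sup_\theta|\mathsf M_{t,t-k}\epsilon_{t-k}|$ is almost surely finite. $\square$

**Proof of Proposition 3.2.** By Lemma 3.1, the three matrices in (6) lie in $\mathcal C_2$, so the three series converge. The first two are stationary by construction, and the third vanishes for $t\le0$.

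Each row of $\mathsf A_\theta$, $\mathsf B_\theta$ and $\mathsf P$ has finitely many nonzero entries, so these matrices may be applied to the series term by term. The three defining recursions thus follow from

$$\mathsf A_0\mathsf G=\mathsf B_0,\qquad\mathsf B_\theta(\mathsf F_\theta\mathsf G)=\mathsf A_\theta\mathsf G,\qquad\mathsf B_\theta(\mathsf F_\theta\mathsf{PG})=\mathsf A_\theta\mathsf{PG}.$$

Let $\delta$ be the difference of two stationary solutions of (1). The vectors $\underline\delta_t=(\delta_t,\dots,\delta_{t-p+1})'$ are bounded in probability and satisfy $\underline\delta_t=A(\Delta_t)\cdots A(\Delta_{t-k+1})\underline\delta_{t-k}$. By (A5), the right side tends to $0$ in probability as $k\to\infty$. Hence $\delta=0$. Uniqueness for (2) follows in the same way with $B$. $\square$

### A.2. Proofs of Lemma 3.3 and Proposition 3.4

**Proof of Lemma 3.3.** For a vector $w$, put $\mathsf N_w=\sum_lw_l\mathsf N_l$. The noise is uncorrelated and independent of the regimes, so for every $t$,

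$$w'H(\theta)w=\sigma^2\sum_{k\ge0}\mathbb E\big[(\mathsf B_\theta^{-1}\mathsf N_w\mathsf G)_{t,t-k}^2\big].$$

Thus $w\in\ker H(\theta)$ if and only if the matrix $\mathsf B_\theta^{-1}\mathsf N_w\mathsf G$ is almost surely zero. Since $\mathsf B_\theta$ and $\mathsf G$ are invertible, this means that $\mathsf N_w=0$ almost surely, a condition that does not involve $\theta$.

Point 1 follows because $\mathbb E(\epsilon_t(\theta)-\epsilon_t)^2=u'H(\theta)u$ by (8). Point 2 follows because $\Theta$ is compact and $H$ is continuous, by dominated convergence. $\square$

**Proof of Proposition 3.4.** We first check that (A2) implies joint ergodicity. Let $E_1,E_2$ be cylinder events of $\epsilon$, and let $R_1,R_2$ be cylinder events of $\Delta$. By independence,

$$\mathbb P\big(E_1\cap R_1\cap T^{-h}(E_2\cap R_2)\big)=\mathbb P(E_1\cap T^{-h}E_2)\,\mathbb P(R_1\cap T^{-h}R_2).$$

The first factor tends to $\mathbb P(E_1)\mathbb P(E_2)$ because $\alpha_\epsilon(h)\to0$. The second tends to $\mathbb P(R_1)\mathbb P(R_2)$ in the Cesàro sense. The product therefore has Cesàro limit $\mathbb P(E_1\cap R_1)\mathbb P(E_2\cap R_2)$. These rectangles form a generating semi-algebra, so $T$ is ergodic.

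Next we remove the initial values. Let $Y_t$ be $\epsilon_t$ or an entry of $U_t$ or $V_t$. Then $Y=(\mathsf{MG})\epsilon$ and $\tilde Y=(\mathsf{MPG})\epsilon$ for some $\mathsf M$, with both products in $\mathcal C_2$. Because $\mathsf G$ is lower triangular, $\mathsf G$ and $\mathsf{PG}$ have the same columns of index $\tau\ge1$. The same is then true of $\mathsf{MG}$ and $\mathsf{MPG}$. Only lags $k\ge t$ contribute to $Y_t-\tilde Y_t$, so (5) gives

$$\|Y_t\|_{2,\Theta}+\|\tilde Y_t\|_{2,\Theta}\le C,\qquad\|Y_t-\tilde Y_t\|_{2,\Theta}\le C\rho^t,\qquad t\ge1.$$

For two such processes $Y$ and $W$, the Cauchy–Schwarz inequality shows that $\sum_{t\ge1}\sup_\theta|Y_tW_t-\tilde Y_t\tilde W_t|$ has finite expectation. Almost surely, therefore, erasing the tildes changes $S_n$ and $H_n(\theta)$ by $O(1/n)$, uniformly in $\theta$. This proves the first assertion of (11).

Finally, $\mathsf F^l_\theta\mathsf G$ and $\mathsf F^{lm}_\theta\mathsf G$ have zero diagonal. Since the noise is uncorrelated and independent of the regimes, $\mathbb E\,\epsilon_tU_t(\theta)=0$ and $\mathbb E\,\epsilon_tV_t(\theta)=0$. The uniform ergodic theorem now gives the other two assertions. $\square$

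### A.3. Proof of Theorem 3.5

By Lemma 3.3 and (11), almost surely for all large $n$ we have $w'H_n(\theta)w\ge\lambda|w|^2$ for all $w$ and $\theta$. With $\hat u_n=\hat\theta_n-\theta_0$, formula (10) gives

$$0\ge Q_n(\hat\theta_n)-Q_n(\theta_0)\ge-|\hat u_n||S_n|+\tfrac\lambda2|\hat u_n|^2.$$

This proves (12), and $S_n\to0$ by (11). $\square$

### A.4. Proof of Theorem 3.6

Let $\mathcal F_t=\sigma(\Delta_\tau,\tau\in\mathbb Z)\vee\mathcal E_t$, so that $\mathcal F_t=T^{-t}\mathcal F_0$. By Proposition 3.4, $T$ is ergodic.

**Lemma A.1.** *Let $\xi_0\in L^2$ be real and $\mathcal F_0$-measurable, and let $\xi_t=\xi_0\circ T^t$. If*

$$\sum_{h\ge1}\mathbb E\big[(1+|\xi_0|)\,|\mathbb E(\xi_h\mid\mathcal F_0)|\big]<\infty,$$

*then $n^{-1/2}\sum_{t=1}^n\xi_t\xrightarrow{\mathcal D}\mathcal N\big(0,\sum_{h\in\mathbb Z}\mathbb E\,\xi_0\xi_h\big)$.*

**Proof.** Put

$$Z_t=\sum_{h\ge1}\mathbb E(\xi_{t+h}\mid\mathcal F_t),\qquad D_t=\xi_t+Z_t-Z_{t-1}.$$

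By hypothesis, $Z_0$ and $\xi_0Z_0$ are integrable. Since $\mathbb E(\xi_t+Z_t\mid\mathcal F_{t-1})=Z_{t-1}$, the $D_t$ are stationary ergodic martingale differences. Moreover,
$$\sum_{t=1}^n\xi_t=\sum_{t=1}^nD_t+Z_0-Z_n,$$
and $(Z_0-Z_n)/\sqrt n\to0$ in $L^1$. By the martingale central limit theorem, it remains to show that $\mathbb ED_0^2$ is finite and has the stated value.

Let $f_M(x)=x^2$ for $|x|\le M$, and $f_M(x)=2M|x|-M^2$ otherwise. Its derivative $\dot f_M$ satisfies $|\dot f_M(x)|=2\min(|x|,M)$. Hence $\mathbb E[\dot f_M(Z_{-1})D_0]=0$ and $\mathbb Ef_M(Z_{-1})=\mathbb Ef_M(Z_0)<\infty$. Since $Z_{-1}+D_0=Z_0+\xi_0$, we get

$$\mathbb E\big[f_M(Z_{-1}+D_0)-f_M(Z_{-1})-\dot f_M(Z_{-1})D_0\big]=\mathbb E\big[f_M(Z_0+\xi_0)-f_M(Z_0)\big].$$

The integrand on the left equals $2D_0^2\int_0^1(1-x)\mathbf 1_{[|Z_{-1}+xD_0|\le M]}\,dx$, which increases to $D_0^2$ as $M\to\infty$. The integrand on the right tends to $\xi_0^2+2\xi_0Z_0$ and is dominated by $2|\xi_0|(|\xi_0|+|Z_0|)\in L^1$. Monotone and dominated convergence give

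$$\mathbb ED_0^2=\mathbb E\xi_0^2+2\,\mathbb E\xi_0Z_0=\sum_{h\in\mathbb Z}\mathbb E\,\xi_0\xi_h<\infty.\qquad\square$$

**Proof of Theorem 3.6.** *The score.* Each $\mathsf F_0^l\mathsf G$ lies in $\mathcal C_2$ and has zero diagonal. Thus

$$\Upsilon_t=\sum_{k\ge1}d_{t,k}\,\epsilon_t\epsilon_{t-k},$$

where the vectors $d_{t,k}$ are $\sigma(\Delta)$-measurable and $\|d_{t,k}\|_2\le C\rho^k$. By independence and (A3), the series converges in $L^2$, and its sum is centered. Independence also gives

$$\mathbb E(\Upsilon_h\mid\mathcal F_0)=\sum_{k\ge1}d_{h,k}\,m_{h,k},\qquad\text{where } m_{h,k}=\mathbb E(\epsilon_h\epsilon_{h-k}\mid\mathcal E_0).$$

For $k\ge1$, the product $\epsilon_h\epsilon_{h-k}$ is centered and has $L^{2+\nu}$ norm at most $\|\epsilon_0\|_{4+2\nu}^2$. For any nonnegative $\mathcal E_0$-measurable $Y\in L^{2+\nu}$, the covariance inequality therefore yields

$$\mathbb E\big[Y|m_{h,k}|\big]=\mathrm{Cov}\big(Y\,\mathrm{sign}(m_{h,k}),\ \epsilon_h\epsilon_{h-k}\big)\le C\|Y\|_{2+\nu}\,\alpha_\epsilon(h-k)^{\nu/(\nu+2)}.$$

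Use $\alpha_\epsilon\le1$ for $h<k$ and (A2) for $h\ge k$. The sum of these bounds over $h\ge1$ is then at most $Ck\|Y\|_{2+\nu}$. Hence, for any nonnegative $\sigma(\Delta)$-measurable $c\in L^2$,

$$\sum_{h\ge1}\mathbb E\big[cY\,|\mathbb E(\Upsilon_h\mid\mathcal F_0)|\big]\le\sum_{h,k\ge1}\mathbb E\big[c|d_{h,k}|\big]\,\mathbb E\big[Y|m_{h,k}|\big]\le C\|c\|_2\|Y\|_{2+\nu}\sum_{k\ge1}k\rho^k.$$

Apply this with $c=Y=1$, and with $(c,Y)=(|d_{0,j}|,|\epsilon_0\epsilon_{-j}|)$ for each $j\ge1$. Adding the results gives

$$\sum_{h\ge1}\mathbb E\big[(1+|\Upsilon_0|)\,|\mathbb E(\Upsilon_h\mid\mathcal F_0)|\big]<\infty.$$

Since $\mathbb E\,\Upsilon_0\Upsilon_h'=\mathbb E[\Upsilon_0\,\mathbb E(\Upsilon_h\mid\mathcal F_0)']$, the series $I$ converges absolutely. Lemma A.1 applies to $\xi_t=w'\Upsilon_t$ for every vector $w$. By the Cramér–Wold device and (11),

$$\sqrt n\,S_n\xrightarrow{\mathcal D}\mathcal N(0,I).\tag{14}$$

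*The estimator.* Let $J$ be invertible, so that Theorem 3.5 applies. Put $\hat u_n=\hat\theta_n-\theta_0$ and $v_n=-J^{-1}S_n$. Almost surely, both are $O(|S_n|)$ and tend to $0$. By (A4), $\theta_0+v_n\in\Theta$ for large $n$. Completing the square in (10) gives

$$2\big[Q_n(\theta_0+u)-Q_n(\theta_0)\big]=(u-v_n)'J(u-v_n)-v_n'Jv_n+u'\big[H_n(\theta_0+u)-J\big]u.$$

By (11) and the continuity of $H$, the last term is almost surely $o(|S_n|^2)$ at both $u=\hat u_n$ and $u=v_n$. The inequality $Q_n(\hat\theta_n)\le Q_n(\theta_0+v_n)$ therefore yields
$$(\hat u_n-v_n)'J(\hat u_n-v_n)=o(|S_n|^2).$$
Since $J$ is positive definite,

$$\hat\theta_n-\theta_0=-J^{-1}S_n+o(|S_n|)\qquad\text{almost surely}.$$

Together with (14) and Slutsky's lemma, this proves (13). $\square$
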